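# The Exact Minimax Regret of Data Pricing under Limited Customization

Claude

*Autonomous unpublished manuscript*

> "One should hardly have to tell academicians that information is a valuable resource: knowledge is power." [Stigler, 1961]
>
> — George J. Stigler

## Abstract

How much revenue must the owner of a fixed dataset give up because she does not know what her buyer wants to predict? For Bayesian linear regression, Ai, Lyu, Wang, Yang and Xu gave a prior-free mechanism that loses at most $\log\kappa$ against the first-best revenue, where $\kappa$ is the condition number of the design matrix. We determine the smallest possible loss exactly, for every design matrix in every dimension. It depends only on the two extreme singular values, through a scalar differential equation. An optimal mechanism sells one noisy linear statistic and subtracts the same discount from every type's first-best price, down to a floor of zero. The matching lower bound allows arbitrary randomized and nonlinear processing of the data.

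As a consequence, the guarantee $\log\kappa$ improves to $\frac12\log(1+2\log\kappa)$, which is tight up to an additive $o(1)$ as $\kappa\to\infty$. For rank-deficient designs, where the earlier bound is infinite, the optimal loss has a closed form in the Lambert function.

## 1 Introduction

A labeled dataset usually answers some prediction questions much better than others. Its price should therefore depend on the buyer's question, which is typically private. A seller can respond by offering different statistics of the data at different prices. She then loses revenue in two ways. A degraded statistic is worth less than the whole dataset, and a buyer with a well-covered question must be left some rent so that he does not choose a cheaper statistic.

Ai et al. [2025] formalize this problem for Bayesian linear regression, valuing data by the information it gives about the buyer's prediction target. They distinguish two regimes.

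- **[perfect customization]** The seller collects fresh labels in whichever direction the buyer requests. Here they obtain the first-best revenue.
- **[limited customization]** The seller can only process records that she already holds. Here their SVD mechanism earns within $\log\kappa$ of the first best from every type, and they show that zero loss is impossible in general.

The second regime thus has a gap between "positive" and $\log\kappa$. To our knowledge, neither a better upper bound nor a quantitative lower bound has appeared. This paper closes the gap for every design matrix.

### 1.1 Our Contributions

**An exactly optimal mechanism.** We show that the minimax regret is $\frac12\log H$, where $H$ is the peak value of the solution of a first-order differential equation, and we construct a mechanism attaining it (Theorem 1). The lower bound covers all statistics of the dataset, including lotteries and non-Gaussian signals.

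**An exponentially smaller dependence on the condition number.** The minimax regret is at most $\frac12\log(1+2\log\kappa)$. This bound is asymptotically exact in every dimension $d\ge2$, including its additive constant (Theorem 2). We also give an elementary formula that matches the regret of every design up to a universal factor, and an exact formula for rank-deficient designs (Theorem 3).

**A separation from the SVD mechanism.** We compute the exact regret of the SVD mechanism. It is strictly suboptimal whenever $1<\kappa<\infty$, and its worst case is $\frac12\log\kappa-O(1)$ (Proposition 2). Hence no sharper analysis of that mechanism could give our rate.

### 1.2 Related Works

**Selling data and information:** The model, the benchmark and the SVD mechanism are due to Ai et al. [2025]. The bound we improve is Theorem 5 in the arXiv version of their paper. Bergemann et al. [2018] study optimal menus of experiments under a known type distribution. For quadratic loss, Segura-Rodriguez [2021] shows that linear statistics with independent noise are optimal. Li et al. [2025] show that scalar Gaussian experiments suffice for a Gaussian state, and they compute optimal menus for finitely many types by semidefinite programming. Our mechanism sells products of the same form. Those papers maximize expected revenue under quadratic loss, whereas we minimize worst-case regret under a logarithmic valuation, with every direction as a possible type.

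**Pricing without a prior:** Bergemann and Schlag [2008] solve the minimax regret problem for a single good by equalizing regret across the types who buy, and our price rule follows this principle. We also use two standard ideas from mechanism design: the envelope argument [Myerson, 1981; Milgrom and Segal, 2002], and the recovery of allocations from tangents to the indirect utility [Rochet, 1987]. The new work lies in bounding the envelope derivative sharply over all signals, and in proving that the resulting local solution is globally incentive compatible in every dimension.

## 2 The Context: Valuing Statistics of Existing Data Records

We use the limited customization model of Ai et al. [2025]. The parameter is $\beta\sim\mathcal N(0,I_d)$. The seller has a public design matrix $X\in\mathbb R^{n\times d}$, $X\neq0$, and labels
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n)\text{ independent of }\beta.$$
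As in their paper, each record has been divided by its noise level, so our $X$ is their $(\sqrt{\Sigma(X)})^{-1}X$. Let $\lambda_{\max}\ge\lambda_{\min}\ge0$ be the square roots of the extreme eigenvalues of $X^TX$, and let $\kappa=\lambda_{\max}/\lambda_{\min}\in[1,\infty]$. Put
$$P=(I+X^TX)^{-1},\qquad A=I-P,\qquad m=\mathbb E[\beta\mid Y]=PX^TY .$$
Then $m\sim\mathcal N(0,A)$, and $N=\beta-m\sim\mathcal N(0,P)$ is independent of $Y$.

A *data production process* (DPP) $g$ outputs a signal $D$ computed from $Y$ and independent randomness. The signal includes everything the buyer observes, such as the outcome of a lottery. Note that $N$ is independent of $(m,D)$.

The buyer wants to predict $x^T\beta$, where $x$ is his private type. His value does not depend on the length of $x$, so we let $x$ range over the unit sphere. The canonical valuation of Ai et al. is
$$\mathtt V(g;x)=-\tfrac12\,\mathbb E\log\operatorname{Var}(x^T\beta\mid D).$$
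When $(\beta,D)$ is jointly Gaussian, this equals the mutual information $I(x^T\beta;D)$. For other signals the two can differ. **All our results hold with either quantity as $\mathtt V$.**

The first-best revenue is the value of the DPP $g^X$ that reveals $Y$:
$$\mathtt V(g^X;x)=-\tfrac12\log p(x),\qquad p(x)=x^TPx .$$

**Definition 1 (Minimax Regret).** A mechanism assigns a DPP $g[\hat x]$ and an expected payment $t(\hat x)$ to each report $\hat x$. It is *incentive compatible* (IC) if, for every $x$, the report $\hat x=x$ maximizes $\mathtt V(g[\hat x];x)-t(\hat x)$. It is *individually rational* (IR) if truthful reporting gives every type nonnegative utility. Its *regret* is $\sup_x\{\mathtt V(g^X;x)-t(x)\}$. The *minimax regret* $R^*(X)$ is the infimum of the regret over all IC and IR mechanisms.

**Convenient Notations.** The range of $p(x)$ is $[p_1,p_2]$, and we write
$$p_1=\frac1{1+\lambda_{\max}^2},\quad p_2=\frac1{1+\lambda_{\min}^2},\quad a=(1-p_1)(1-p_2),\quad \Delta(p)=(p-p_1)(p_2-p).$$
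Thus $a=0$ exactly when $X$ has rank less than $d$.

The following lemma limits how sharply any signal can separate a type from its neighbors. It is proved in Appendix A.

**Lemma 1 (Local Limits of Customization).** *Let $g$ be any DPP, let $x$ be a unit vector, and let $p=p(x)$. There exist $J\in[1,1/p]$ and $\xi\in\mathbb R^d$ such that*

1. $\mathtt V(g;x)\le\frac12\log J$;
2. $x^T\xi=1$, $\ \|\xi\|^2\le J$, *and* $\ (\xi-JPx)(\xi-JPx)^T\preceq J(1-pJ)A$;
3. $\mathtt V(g;y)\ge \mathtt V(g;x)-\xi^T(y-x)-\|y-x\|^2/(2p)$ *for every unit vector $y$.*

By part 1, no DPP is worth more than $g^X$, so $R^*(X)\ge0$. If $\kappa=1$, all types value $g^X$ equally, and a posted price gives $R^*(X)=0$.

## 3 Regret-Optimal Pricing with Limited Customization

### 3.1 The Power of a Flat Discount: Achieving the Minimax Regret

Assume $\kappa>1$, so that $p_1<p_2$. A single function of one variable determines the optimal products, prices and buyer rents.

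**Definition 2 (Rent Profile).** A *rent profile* consists of a point $p_*\in(p_1,p_2)$ and a function $h\in C^1[p_1,p_*]$ such that $h(p_1)=1$, $h'>0$ on $[p_1,p_*)$, $h'(p_*)=0$, and
$$p(1-p)\,h'=1-ph-\sqrt{\frac{a\,p\,(h-1)(1-ph)}{\Delta(p)}}\qquad\text{on }(p_1,p_*]. \tag{1}$$
We write $H=h(p_*)$ and extend $h$ by the constant $H$ on $[p_*,p_2]$.

**Proposition 1.** *There is exactly one rent profile. It is concave on $[p_1,p_2]$.*

We can now state the main result.

**Theorem 1 (Exact Minimax Regret).** *For every design matrix with $1<\kappa\le\infty$,*
$$R^*(X)=\tfrac12\log H .$$
*Mechanism 1 is well defined, IC and IR, and attains this regret. It leaves type $x$ the surplus $\frac12\log\big(H/h(p(x))\big)$.*

---

**Mechanism 1: The Flat-Discount Mechanism**

**Input:** the design $X$, the labels $Y$, and a reported unit vector $\hat x$.

1. Set $p=p(\hat x)$ and
$$r=1-p,\qquad q=\max\{1-ph(p),0\},\qquad \gamma=ph'(p),\qquad \alpha=q-r\gamma. \tag{2}$$
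2. Set $w=\gamma\hat x+\alpha A^{-1}\hat x$, omitting the second term if $a=0$.
3. Draw independent noise $\zeta\sim\mathcal N(0,\;q-w^TAw)$.

**Output:** the statistic $D=w^Tm+\zeta$, at the price $t(\hat x)=\max\{\mathtt V(g^X;\hat x)-\frac12\log H,\ 0\}$.

---

The statistic mixes two familiar predictions: the ridge prediction $\hat x^Tm$ and the least-squares prediction $\hat x^TA^{-1}m$. The first carries all of the dataset's value for type $\hat x$, but it may be worth even more to other types. The second is worth most to $\hat x$ itself, but it wastes information. Equation (1) selects the best mixture for each report.

The two halves of the proof, given in Appendix B, meet at this equation. For the lower bound, Lemma 1 forces rents to accumulate at least as fast as (1) prescribes along the arc joining the extreme eigenvectors of $P$. For the upper bound, every deviation in $\mathbb R^d$ is controlled by a tangent line of $h$, so concavity rules out all deviations at once.

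### 3.2 Closed-Form Guarantees

We first express the optimal guarantee in terms of $\kappa$ alone.

**Theorem 2 (Optimal Dependence on the Condition Number).** *Every design with $\kappa<\infty$ satisfies*
$$R^*(X)\le\tfrac12\log(1+2\log\kappa).$$
*Conversely, for all $n\ge d\ge2$ and all sufficiently large $\kappa$, some $n\times d$ design with condition number $\kappa$ satisfies*
$$R^*(X)\ge\tfrac12\log(1+2\log\kappa)-O\!\left(\frac{\log\log\kappa}{\log\kappa}\right),$$
*with an absolute implied constant.*

The upper bound is strictly smaller than $\log\kappa$ for every $\kappa>1$. The condition number ignores the scale of the data, however, and the next result takes scale into account. Define
$$\tau=\frac{\lambda_{\max}-\lambda_{\min}}{1+\lambda_{\max}\lambda_{\min}},\qquad \mu=\min\{\tau^2,\ \log(1+\lambda_{\max}^2)\}.$$

**Theorem 3 (A Formula for Every Design).** *Every design satisfies*
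$$\tfrac12\log\Big(1+\frac{\mu}{256}\Big)\le R^*(X)\le\tfrac12\log(1+\mu).$$
*In particular, $R^*(X)=0$ if and only if $\kappa=1$. If $\lambda_{\min}=0$, then*
$$R^*(X)=\tfrac12\log\big(1+W(\lambda_{\max}^2/e)\big),$$
*where the Lambert function $W$ is the inverse of $z\mapsto ze^z$ on $[0,\infty)$.*

For a rank-deficient design with $\lambda_{\max}\to0$, the regret is asymptotic to $1/e$ times the largest first-best value. This is the constant that Bergemann and Schlag [2008] find for an ordinary good. As $\lambda_{\max}\to\infty$, the regret is only logarithmic in the largest first-best value.

### 3.3 Comparisons to the SVD Mechanism

For full-rank $X$, the SVD mechanism of Ai et al. [2025] reveals a multiple of the least-squares prediction $\hat x^T(X^TX)^{-1}X^TY$. It charges the full value of this statistic to type $\hat x$.

**Proposition 2.** *Let $1<\kappa<\infty$. The regret of the SVD mechanism is exactly $\frac12\log(1+\tau^2)$, and this is strictly larger than $R^*(X)$. Its maximum over designs with condition number $\kappa$ is $\log\frac{\kappa+1}{2\sqrt\kappa}$.*

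For example, take $\kappa=10^6$. The earlier guarantee is about $13.8$ nats, and the true worst case of the SVD mechanism is about $6.2$. Mechanism 1 never loses more than $1.68$.

## 4 Conclusion and Discussion

This paper determines the minimax regret of selling a fixed regression dataset to a buyer with a private prediction direction. The optimal seller discounts all first-best prices by one constant and adjusts the products until those prices are incentive compatible. The SVD mechanism leaves buyers no surplus, whereas the optimal mechanism leaves positive surplus to every type with $p(x)<p_*$. Conceding this rent lowers the seller's worst-case loss from order $\log\kappa$ to order $\log\log\kappa$.

Our analysis relies on a common Gaussian prior over $\beta$ and a scalar prediction target. What is the minimax regret when the buyer cares about a private subspace of directions? How does it change when the data he already owns are private as well? We leave both questions open.

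# Appendix

## A Omitted Proof in Section 2

### A.1 Proof of Lemma 1

Let $T=x^T\beta$. For each of the two valuations we construct a square-integrable random variable $Z$ and put
$$J=\mathbb EZ^2,\qquad \xi=\mathbb E[Z\beta].$$
We verify parts 1 and 3 together with the identities
$$\mathbb E[ZT]=1,\qquad \mathbb E[ZN]=JPx. \tag{3}$$
The remaining claims will follow from (3).

**The canonical valuation.** Let $C=\operatorname{Cov}(\beta\mid D)=P+\operatorname{Cov}(m\mid D)$ and $v=x^TCx$. Then $v\ge p$ and $\mathbb EC\preceq I$. Take
$$Z=\frac{T-\mathbb E[T\mid D]}{v}=\frac{x^TN+x^T(m-\mathbb E[m\mid D])}{v}.$$
Conditioning on $D$ gives $J=\mathbb E[1/v]$, $\xi=\mathbb E[Cx/v]$ and $\mathbb E[ZT]=1$. Since $N$ is centered and independent of $(m,D)$, we also have $\mathbb E[ZN]=JPx$.

Part 1 is Jensen's inequality. For part 3, the bound $\log u\le u-1$ gives
$$-\tfrac12\log(y^TCy)\ \ge\ -\tfrac12\log v-\frac{(y-x)^TCx}{v}-\frac{(y-x)^TC(y-x)}{2v}.$$
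Take expectations, using $v\ge p$ and $\mathbb EC\preceq I$ in the last term.

**Mutual information.** Let $f_D$ be the conditional density of $T$ given $D$. It is the convolution of the conditional law of $x^Tm$ with $\mathcal N(0,p)$, so it is smooth, positive and bounded. Take $Z=-(\log f_D)'(T)$. Differentiating the convolution gives the classical score identity [Blachman, 1965]
$$Z=\mathbb E[x^TN\mid T,D]/p .$$
Hence $Z$ is square-integrable and $\mathbb E[Z\,x^TN]=pJ$. The centered vector $N-(x^TN)Px/p$ is independent of $(x^TN,m,D)$, so $\mathbb E[ZN]=JPx$. Integration by parts gives $\mathbb E[ZT\mid D]=-\int uf_D'(u)\,du=1$. This proves (3).

Write $\operatorname{Ent}$ for differential entropy. The inequality of Stam [1959] states that
$$e^{2\operatorname{Ent}(f)}\int (f')^2/f\ \ge\ 2\pi e$$
for every smooth positive density $f$ on $\mathbb R$ with finite variance. Applying it to $f_D$ and then using Jensen's inequality, we obtain
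$$I(T;D)=\tfrac12\log(2\pi e)-\mathbb E\operatorname{Ent}(f_D)\le\tfrac12\log J .$$

For part 3, let $T'=y^T\beta$. The function $u\mapsto\log f_D(u)+u^2/(2p)$ is the logarithm of a mixture of exponentials of affine functions, so it is convex. Therefore
$$\log f_D(T')\ge\log f_D(T)-Z(T'-T)-\frac{(T'-T)^2}{2p}.$$
Nonnegativity of relative entropy gives $-\operatorname{Ent}(T'\mid D)\ge\mathbb E\log f_D(T')$. Both $T$ and $T'$ are standard normal, so taking expectations proves part 3.

**Consequences of (3).** We have $x^T\xi=\mathbb E[ZT]=1$. Since $\mathbb E\beta\beta^T=I$, the Cauchy–Schwarz inequality gives $\|\xi\|^2\le J$, and hence $J\ge1$. Let $\tilde Z=Z-Jx^TN$. By (3) and the independence of $m$ and $N$,
$$\mathbb E\tilde Z^2=J(1-pJ),\qquad \mathbb E[\tilde Zm]=\xi-JPx .$$
The first identity gives $J\le1/p$. Applying Cauchy–Schwarz to $\tilde Z$ and $u^Tm$, for each $u\in\mathbb R^d$, gives the matrix inequality in part 2. ∎

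## B Omitted Proof in Section 3

Theorem 3 and the upper bound in Theorem 2 are immediate when $\kappa=1$. We assume $p_1<p_2$ throughout.

### B.1 Proof of Proposition 1

We begin with a comparison lemma, which gives uniqueness here and the lower bound later. For $p\in(p_1,p_2)$ and $J\in[1,1/p]$, define
$$\Psi(p,J)=\frac{\sqrt{J-1}}{1-p}\left(\sqrt{J-1}-\sqrt{\frac{a(1-pJ)}{\Delta(p)}}\right).$$
On $[p_1,p_*]$, any rent profile has $h\ge1$ and, by (1), $ph\le1$. Equation (1) can be written as
$$(\log h)'=\Psi\big(p,1/(ph)\big). \tag{4}$$

**Lemma 2.** *Let $(p_*,h)$ be a rent profile and let $\bar p\in(p_1,p_*]$. Let $k>0$ be continuous on $[p_1,\bar p]$ and locally Lipschitz in its interior, with $k(p_1)\ge1$. Suppose that for almost every $p$ there is $J\in[1,1/p]$ with*
$$J\ge\frac1{pk(p)}\qquad\text{and}\qquad(\log k)'(p)\ge\Psi(p,J).$$
*Then $k\ge h$ on $[p_1,\bar p]$.*

*Proof.* Both factors defining $\Psi$ are nondecreasing in $J$. For $p\in(p_1,p_*)$, both are positive at $J=1/(ph)$, by (4). At almost every point where $k<h$ we have $J>1/(ph)$, and therefore $(\log k)'\ge(\log h)'$. So $\log(k/h)$ is nondecreasing on every interval on which it is negative. It is continuous and nonnegative at $p_1$, so it is never negative. ∎

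**Uniqueness.** Given two rent profiles, apply Lemma 2 in both directions with $J=1/(pk)$. The profiles agree up to the smaller of their two endpoints. Both derivatives vanish there, so the endpoints coincide.

**The case $a=0$.** Here $p_2=1$ and (1) is linear. Its solution with $h(p_1)=1$ is
$$h(p)=1+(1-p)\log\frac{\lambda_{\max}^2\,p}{1-p},\qquad h'(p)=\frac1p-\log\frac{\lambda_{\max}^2\,p}{1-p}.$$
The derivative decreases strictly from $1/p_1$ to $-\infty$. Stopping at its zero $p_*$ gives a concave rent profile. By (1), $p_*H=1$. The equation $h'(p_*)=0$ then reads $H=\log(\lambda_{\max}^2/(H-1))$, that is,
$$H-1=W(\lambda_{\max}^2/e). \tag{5}$$

**Existence when $a>0$.** Define
$$S(p)=\frac{\Delta(p)+ap}{p\,(\Delta(p)+a)} .$$
Then $S(p_1)=S(p_2)=1$, and $1<S<1/p$ in between. With $u=p-p_1p_2>0$, we have $\Delta+ap=(1-p)u$ and $\Delta+a=(1-p)(u+a)$. Thus
$$\frac1{S(p)}=u+\frac{ap_1p_2}{u}+a+p_1p_2 . \tag{6}$$
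So $1/S$ has positive second derivative. Its values at $p_1$ and $p_2$ agree, so its minimum over $u>0$ is attained between them. It follows that
$$\max_{[p_1,p_2]}S=\frac1{(\sqrt a+\sqrt{p_1p_2})^2}=\frac{(1+\lambda_{\max}^2)(1+\lambda_{\min}^2)}{(1+\lambda_{\max}\lambda_{\min})^2}=1+\tau^2. \tag{7}$$

Write (1) as $h'=\Phi(p,h)$. The function $\Phi$ is analytic on the open set $O=\{p_1<p<p_2,\ 1<h<1/p\}$. Comparing the squares of the two terms on the right of (1) shows that, on $O$, $\Phi$ has the sign of $S(p)-h$.

The initial point is singular, so we use the Briot–Bouquet theorem [Hille, 1976, Chapter 11]. It states that if $F$ is analytic near $(0,\sigma_0)$, $F(0,\sigma_0)=0$, and $\partial_\sigma F(0,\sigma_0)$ is not a positive integer, then $z\sigma'=F(z,\sigma)$ has a unique solution analytic near $0$ with $\sigma(0)=\sigma_0$. By uniqueness, this solution is real when $F$ and $\sigma_0$ are real.

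Substitute $p=p_1+z$ and $h=1+z\sigma$. Equation (1) becomes $z\sigma'=F(z,\sigma)$, where
$$F(z,\sigma)=\frac{1}{p(1-p)}\left(1-ph-\sqrt{\frac{ap\,\sigma\,(1-ph)}{p_2-p}}\right)-\sigma .$$
We have $F(0,\sigma)=1/p_1-c_0\sqrt\sigma-\sigma$ for a constant $c_0>0$. This function has a root $\sigma_0>0$, at which its derivative is negative. We obtain a solution $h$ that is analytic near $p_1$, with $h(p_1)=1$ and $h'(p_1)=\sigma_0>0$.

Just to the right of $p_1$, the graph of $h$ lies in $O$ and $h'>0$, so $1<h<S$ there. Continue the solution over the maximal interval $(p_1,p_*)$ on which $1<h<S$. It increases to a limit $H$ with $1<H\le S(p_*)$. Since $S(p_2)=1$, we have $p_*<p_2$, and so $(p_*,H)\in O$. The solution therefore extends analytically past $p_*$, and maximality gives
$$H=S(p_*),\qquad h'(p_*)=0. \tag{8}$$
This is a rent profile.

Moreover, $S-h$ is positive to the left of $p_*$ and vanishes at $p_*$, so $S'(p_*)\le0$. By the convexity of $1/S$,
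$$S(p)\le H\qquad\text{for }p\in[p_*,p_2]. \tag{9}$$

**Concavity when $a>0$.** We work on $[p_1,p_*)$, where $h$ and $\sigma=(h-1)/(p-p_1)$ are analytic. Use the notation (2), and put $c=ph=1-q$ and $b=p\gamma=p^2h'$. Equation (1) says that
$$\alpha=\sqrt{\frac{ap\,\sigma q}{p_2-p}}>0 .$$
Since $h\ge1$ and $h'>0$, we have
$$0<\alpha<q\le r,\qquad 0<\gamma=\frac{q-\alpha}r<1,\qquad 0<b<p\le c<1. \tag{10}$$
Differentiating the definitions in (2) gives
$$p\alpha'=-(1-\alpha)-p^2rh'',\qquad pq'=-(c+b).$$
Substituting these into the logarithmic derivative of the formula for $\alpha$ yields
$$-\frac{2p^2r}{\alpha}\,h''=G-L,\qquad\text{where}\quad G=\frac2\alpha-\frac{1+b}{q}+\frac{p}{p_2-p},\quad L=-\frac{p\sigma'}{\sigma}. \tag{11}$$
By (10), $G>0$. At $p_1$ we have $\sigma'=h''/2$, so (11) gives
$$G(p_1)=-h''(p_1)\left(\frac{2p_1^2r}{\alpha}+\frac{p_1}{2\sigma_0}\right).$$
Hence $h''(p_1)<0$.

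Suppose that $h''$ has a first zero $p_0\in(p_1,p_*)$. Then $G-L$ is positive before $p_0$ and zero at $p_0$, so $(G-L)'(p_0)\le0$. We reach a contradiction by showing that $L'(p_0)<0<G'(p_0)$.

We have $L=p\big(\frac1{p-p_1}-\frac{h'}{h-1}\big)$. At $p_0$, where $h''=0$ and $L=G>0$, this gives
$$L'=L\left(\frac1p-\frac1{p-p_1}-\frac{h'}{h-1}\right)<0 .$$

Also at $p_0$, we have $p\alpha'=-(1-\alpha)$ and $pb'=2b$. Dropping the positive derivative of $p/(p_2-p)$, we get
$$pq^2G'>2(1-\alpha)\frac{q^2}{\alpha^2}-\big[2bq+(1+b)(c+b)\big].$$
By (10), $1-\alpha\ge c$ and $\alpha/q=1-r\gamma/q\le1-\gamma$. The first term is therefore at least $2c(1+2\gamma)\ge2c+4b$. The bracket equals $c+b+b(2q+c+b)$, which is at most $c+3b$ because $b\le c$ and $q+c=1$. So $G'(p_0)>0$, as claimed.

Thus $h''<0$ on $[p_1,p_*)$. Since $h'(p_*)=0$, the constant extension is $C^1$ and concave. ∎

### B.2 Proof of Theorem 1

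We first record the properties of the coefficients in (2).

**Lemma 3.** *For every $p\in[p_1,p_2]$ we have $\alpha,\gamma\ge0$ and $q\le r$. If $a=0$, then $\alpha=0$. If $a>0$, then*
$$\Delta\,\alpha^2\le a\,q\,(r-q). \tag{12}$$
*If $pH>1$, then $q=\alpha=\gamma=0$ and $h(p)=H$.*

*Proof.* The bounds $\gamma\ge0$ and $q\le r$ follow from $h'\ge0$ and $h\ge1$. On $(p_1,p_*]$ we have $q=1-ph$ and $r-q=p(h-1)$, so (1) says that $\alpha=\sqrt{aq(r-q)/\Delta}$. The claims about $\alpha$ follow there, and at $p_1$ by continuity.

For $p>p_*$ we have $\gamma=0$ and $\alpha=q$. If $a=0$, then $p_*H=1$, so $q=0$. If $a>0$ and $q>0$, then (9) rearranges to $\Delta q\le ap(H-1)=a(r-q)$, which gives (12). If $q=0$, then (12) is trivial.

Finally, $p_*H\le1$, so $pH>1$ implies $p>p_*$ and $q=0$. ∎

**The mechanism is well defined.** Write $x$ for the report. We must show that $w^TAw\le q$. If $a=0$, then $q=r\gamma$ and $w^TAw=r\gamma^2=q\gamma$. This is at most $q$, because either $q=0$ or $\gamma=q/r\le1$.

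Suppose that $a>0$. Each eigenvalue $z$ of $A$ lies in $[1-p_2,1-p_1]$, so it satisfies $1/z\le(2-p_1-p_2-z)/a$, with equality at the endpoints. This is the chord bound used to prove the Kantorovich inequality. Since $x^TAx=r$, it gives
$$x^TA^{-1}x\le\frac{2-p_1-p_2-r}{a}=\frac{a+\Delta}{ar}. \tag{13}$$
Using (13), the identity $q=\alpha+r\gamma$, and (12), we obtain
$$w^TAw=\alpha^2\,x^TA^{-1}x+2\alpha\gamma+r\gamma^2\le\frac{q^2+\alpha^2\Delta/a}{r}\le q .$$

**IC and IR.** Let $B=\alpha I+\gamma A\succeq0$. The pair $(\beta,D)$ is jointly Gaussian, so the two valuations agree. Moreover,
$$\operatorname{Cov}(\beta,D)=Aw=Bx,\qquad \operatorname{Var}(D)=q=x^TBx .$$
Consider a buyer of true type $y$ who reports $x$. If $q>0$, then $\operatorname{Var}(y^T\beta\mid D)=1-(y^TBx)^2/x^TBx$. Cauchy–Schwarz for the form $B$ gives
$$\operatorname{Var}(y^T\beta\mid D)\ \ge\ 1-y^TBy=1-q+\gamma\,(p(y)-p), \tag{14}$$
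with equality when $y=x$. If $q=0$, the left side is $1$, and (14) and its equality case still hold.

Let $U(y,x)=\mathtt V(g[x];y)-t(x)$. If $pH\le1$, then $e^{2t(x)}=1/(pH)$ and $1-q=ph(p)$. By (14) and the concavity of $h$,
$$e^{-2U(y,x)}\ \ge\ \frac{h(p)+h'(p)\,(p(y)-p)}{H}\ \ge\ \frac{h(p(y))}{H}.$$
If $pH>1$, the buyer receives nothing and pays nothing, so $e^{-2U(y,x)}=1\ge h(p(y))/H$. In both cases equality holds when $y=x$. Hence
$$U(y,x)\le U(y,y)=\tfrac12\log\frac{H}{h(p(y))},$$
and the right side is nonnegative. The mechanism is therefore IC and IR, with the stated surplus. Its price rule gives regret at most $\frac12\log H$.

**The lower bound.** Take any IC and IR mechanism with finite regret $R$. Let $e_1,e_2$ be orthonormal eigenvectors of $P$ with eigenvalues $p_1,p_2$. For $\theta\in[0,\pi/2]$, put
$$x_\theta=e_1\cos\theta+e_2\sin\theta,\qquad \dot x_\theta=-e_1\sin\theta+e_2\cos\theta .$$
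Then $p=p(x_\theta)$ increases from $p_1$ to $p_2$, and
$$\dot x_\theta^TPx_\theta=\sqrt\Delta,\qquad \frac{dp}{d\theta}=2\sqrt\Delta .$$
Let $U(\theta)\ge0$ be the truthful utility of type $x_\theta$. Let $J_\theta$ and $\xi_\theta$ be given by Lemma 1 for the DPP $g[x_\theta]$ and the type $x_\theta$.

*Step 1: the envelope formula.* By IC and part 3 of Lemma 1, for all $\theta$ and $\theta'$,
$$U(\theta')\ge U(\theta)-\xi_\theta^T(x_{\theta'}-x_\theta)-\frac{\|x_{\theta'}-x_\theta\|^2}{2p_1}.$$
Since $\|\xi_\theta\|\le p_1^{-1/2}$ and the two angles can be exchanged, $U$ is Lipschitz. At every interior point of differentiability, the same inequality gives $U'(\theta)=-\xi_\theta^T\dot x_\theta$.

Define $k(p)=\exp(2R-2U(\theta))$, where $p=p(x_\theta)$. This function is continuous on $[p_1,p_2]$ and locally Lipschitz in the interior. Dropping the subscript $\theta$, we have
$$(\log k)'(p)=\frac{\xi^T\dot x}{\sqrt\Delta}\qquad\text{for almost every }p. \tag{15}$$

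*Step 2: the regret constraint.* The payment of type $x$ is at least $-\frac12\log p-R$. Part 1 of Lemma 1 then gives $U\le\frac12\log(pJ)+R$. Thus, for every $p\in[p_1,p_2]$,
$$k(p)\ge\frac1{pJ}\ge1 . \tag{16}$$

*Step 3: the smallest possible slope.* Fix $p\in(p_1,p_2)$ and put
$$r=1-p>0,\qquad\delta=1-pJ\ge0,\qquad \omega=\xi-JPx,\qquad z=r\dot x+\sqrt\Delta\,x .$$
The restriction of $A$ to the span of $e_1,e_2$ has determinant $a$. Also $x^TAx=r$ and $\dot x^TAx=-\sqrt\Delta$. It follows that $z^TAx=0$ and $z^TAz=ra$. Using $x^T\xi=1$ and $rJ-\delta=J-1$, we find
$$x^T\omega=\delta,\qquad \nu:=z^T\omega=r\,\xi^T\dot x-(J-1)\sqrt\Delta .$$
By part 2 of Lemma 1, the form $J\delta A-\omega\omega^T$ is positive semidefinite. Evaluating it on $x$ and $z$ gives
$$\begin{pmatrix}J\delta r-\delta^2&-\delta\nu\\-\delta\nu&J\delta ra-\nu^2\end{pmatrix}\succeq0 .$$
The determinant is $J\delta r\,[a\delta(J-1)-\nu^2]$. Hence $\nu^2\le a\delta(J-1)$ when $\delta>0$. The same bound holds when $\delta=0$, because then $\omega=0$. Therefore
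$$\frac{\xi^T\dot x}{\sqrt\Delta}\ \ge\ \frac1r\left(J-1-\sqrt{\frac{a(1-pJ)(J-1)}{\Delta}}\right)=\Psi(p,J). \tag{17}$$

*Step 4: comparison.* By (15), (16) and (17), the function $k$ satisfies the hypotheses of Lemma 2 with $\bar p=p_*$. So $k(p_*)\ge H$. IR gives $k\le e^{2R}$, and we conclude that $R\ge\frac12\log H$. ∎

### B.3 Proof of Theorem 2

Write $\eta=H-1$, so that $R^*(X)=\frac12\log(1+\eta)$.

**Upper bound.** On $(p_1,p_*]$, equation (1) gives $p(1-p)h'\le1-ph\le1-p$. Thus $h'\le1/p$, and
$$\eta\le\log\frac{p_2}{p_1}=\log\frac{1+\lambda_{\max}^2}{1+\lambda_{\min}^2}\le\min\{2\log\kappa,\ \log(1+\lambda_{\max}^2)\}. \tag{18}$$

**An integral inequality.** Suppose that $a>0$, and change variables to $s=p/(1-p)$. This ranges from $s_1=\lambda_{\max}^{-2}$ to $s_2=\lambda_{\min}^{-2}$. In the notation (2), on this whole range,
$$s\frac{dh}{ds}=q-\alpha,\qquad \frac\Delta a=\frac{(s-s_1)(s_2-s)}{(1+s)^2},\qquad q\le r=\frac1{1+s},\qquad r-q\le p(h-1)\le\frac{s\eta}{1+s}.$$
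Combining these with (12) gives, for $s\in(s_1,s_2)$,
$$\frac{dh}{ds}\ \ge\ \frac1{s(1+s)}-\frac{\eta}{1+s}-\sqrt{\frac{\eta}{s(s-s_1)(s_2-s)}} .$$
Fix $u\in(s_1,s_2)$ and define $v>0$ by $\cosh^2v=u/s_1$. Then $\int_{s_1}^u ds/\sqrt{s(s-s_1)}=2v$. The function $h$ increases by at most $\eta$ on $[s_1,u]$, so integration yields
$$\left(1+\log\frac{1+u}{1+s_1}\right)\eta+2v\sqrt{\frac{\eta}{s_2-u}}\ \ge\ \frac{\log(u/s_1)}{1+u}. \tag{19}$$

**Lower bound.** Let $\Lambda=2\log\kappa$. Choose a design with $\lambda_{\min}=\Lambda^{-3/2}$ and $\lambda_{\max}=\kappa\lambda_{\min}$, so that $s_2=\Lambda^3$ and $s_1=\Lambda^3e^{-\Lambda}$. For large $\kappa$ we may take $u=1/\Lambda$. Then
$$\log(u/s_1)=\Lambda-4\log\Lambda,\qquad 2v\le\log(4u/s_1)\le\Lambda .$$
By (18), $\eta\le\Lambda$. So the left side of (19) is $\eta+O(1)$, and the right side is $\Lambda-4\log\Lambda-O(1)$. Hence $\eta\ge\Lambda-4\log\Lambda-O(1)$, which gives
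$$R^*(X)\ge\tfrac12\log(1+\Lambda)-O\!\left(\frac{\log\Lambda}{\Lambda}\right).$$
This proves the theorem. ∎

### B.4 Proof of Theorem 3

We must show that $\mu/256\le\eta\le\mu$.

**The case $a=0$.** The Lambert formula is (5). Here $\tau=\lambda_{\max}$, so $\mu=\log(1+\lambda_{\max}^2)$, and (18) gives $\eta\le\mu$. Conversely, $\lambda_{\max}^2=\eta e^{\eta+1}$, so
$$\mu\le\log\big(e^\eta(1+e\eta)\big)\le(1+e)\eta .$$

**The case $a>0$.** The bound $\eta\le\mu$ follows from (7), (8) and (18). For the other direction, we first note that
$$\tau^2=\left(\frac{\sqrt{s_2}-\sqrt{s_1}}{1+\sqrt{s_1s_2}}\right)^2\le\frac{(s_2-s_1)^2}{s_2(1+s_1)^2}. \tag{20}$$
Take $u=s_1+\min\{1+s_1,\ (s_2-s_1)/2\}$ in (19), and let $\ell=\log(u/s_1)=2\log\cosh v$. This choice satisfies
$$1+u\le2(1+s_1),\qquad s_2-u\ge\frac{s_2-s_1}2,\qquad \tanh^2v=\frac{u-s_1}{u}\ge\frac{s_2-s_1}{2s_2}.$$
Therefore
$$2\eta+2v\sqrt{\frac{2\eta}{s_2-s_1}}\ \ge\ \frac{\ell}{2(1+s_1)},$$
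and one of the two terms on the left is at least $\ell/(4(1+s_1))$.

Suppose it is the second term. Concavity of $\tanh$ on $[0,\infty)$ gives $\ell=2\int_0^v\tanh z\,dz\ge v\tanh v$. By (20),
$$\eta\ge\frac{(s_2-s_1)\tanh^2v}{128(1+s_1)^2}\ge\frac{\tau^2}{256}.$$

Otherwise $\eta\ge\ell/(8(1+s_1))$, and we distinguish the two possible values of $u$.

- If $u-s_1=(s_2-s_1)/2\le1+s_1$, then $\ell\ge\frac{u-s_1}{u}\ge\frac{s_2-s_1}{2s_2}\ge\frac{(s_2-s_1)^2}{4s_2(1+s_1)}$. By (20), $\eta\ge\tau^2/32$.
- If $u=1+2s_1$, then $\ell=\log(2+1/s_1)$. For $s_1\le1$ we get $\eta\ge\ell/16$, and for $s_1\ge1$ we get $\eta\ge(\log2)/(16s_1)$. Either way, $\eta\ge\log(1+1/s_1)/32=\log(1+\lambda_{\max}^2)/32$.

In every case $\eta\ge\mu/256$. ∎

### B.5 Proof of Proposition 2

The least-squares prediction for type $x$ equals $x^T\beta$ plus independent Gaussian noise of variance $x^T(X^TX)^{-1}x=x^TA^{-1}x-1$. The SVD mechanism therefore charges $-\frac12\log(1-1/x^TA^{-1}x)$. By (13), its loss on type $x$ is
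$$\frac12\log\frac{1-1/x^TA^{-1}x}{p}\ \le\ \frac12\log\frac{1-ar/(a+\Delta)}{p}=\frac12\log S(p).$$
Equality holds for the types $x_\theta$, which realize every $p\in[p_1,p_2]$. By (7), the regret is exactly $\frac12\log(1+\tau^2)$.

For fixed $\kappa$, the quantity $\tau=(\kappa-1)\lambda_{\min}/(1+\kappa\lambda_{\min}^2)$ is largest at $\lambda_{\min}=\kappa^{-1/2}$. There $1+\tau^2=(\kappa+1)^2/(4\kappa)$, which gives the stated maximum.

It remains to prove that $H<\max S$. If not, then by (8) the point $p_*$ maximizes $S$. Hence $S'(p_*)=0$, and (6) gives $S''(p_*)<0$. Differentiating the identity $\Phi(p,S(p))=0$ gives $\partial_p\Phi(p_*,H)=0$. Since $h'(p_*)=0$, the analytic solution of $h'=\Phi(p,h)$ has $h''(p_*)=0$. Taylor expansion now gives $S<h$ just to the left of $p_*$, which contradicts the construction of $h$. ∎
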